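\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\He}{\mathrm{He}}
\newcommand{\aZ}{\alpha_{\mathcal Z}}
\newcommand{\aP}{\alpha_{\mathcal P}}

\title[The worth of a sign]{The Worth of a Sign: Sharp Exchange Rates between $z$-values and $p$-values for False Discovery Rate Control with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Two-sided $p$-values discard the signs of the $z$-values. This is known to cost power in multiple testing, especially when a covariate predicts the direction of the effects. We determine how large the cost can be, uniformly over bounded effect distributions and discrete covariates. For an oracle, the signs are worth at most a doubling of the false discovery odds. For procedures that control the false discovery rate (FDR) at every vector of normal means, they can be worth far more. Whenever the covariate determines the direction of the effects, any discovery proportion that $p$-values reach with $M$ hypotheses is reached by $z$-values with $M^{1/2+o(1)}$ hypotheses. Conversely, what $z$-values reach with $m$ hypotheses, $p$-values reach at doubled odds with $\exp(m^{1/4+o(1)})$ hypotheses. Both exponents and the factor two are sharp, and the exponential gap occurs in a model where the two oracles coincide. The comparison rests on matching bounds for the best achievable FDR level, which an explicit procedure with finite-sample FDR control attains.
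\end{abstract}

\maketitle

\section{Introduction}

Large collections of two-sided hypotheses usually come with covariates, and many procedures use them to gain power under false discovery rate (FDR) control \cite{BH,IH,LF}. Most of these procedures read the primary statistics only through their $p$-values. Sun and Cai \cite{SC} showed that this is wasteful when the effects are asymmetric. Leung and Sun \cite{LS} found a further loss: a covariate that predicts the direction of an effect may become useless once the signs are gone. Their ZAP procedures, like that of Chao and Fithian \cite{CF}, therefore work with $z$-values.

These works do not say how much can be lost. Their theoretical evidence is a comparison of two oracles, and we will see that such a comparison can never show more than a factor of two in the FDR level. An oracle, however, is told how many nulls there are. A procedure with a frequentist guarantee may act as if nulls are scarce only when the data show it. The signs turn out to carry much of that evidence.

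Our main result measures their worth in numbers of hypotheses. Suppose that the covariate determines the direction of the effects, and that $z$-values need $m$ hypotheses to discover a given proportion of them at a given FDR level. Then $p$-values need at least $m^{2-o(1)}$. Once the oracle's factor of two is granted, they need at most $\exp(m^{1/4+o(1)})$. Both extremes occur. To prove this, we characterize the best achievable FDR level for arbitrary sequences of bounded effect distributions, which may mix any number of scales. The comparison then reduces to inequalities between general and even polynomials.

The limits of FDR control under a known two-group model are given in \cite{NW}. Recent work studies optimal null proportion estimators with finite-sample guarantees \cite{GR} and the power lost by masking \cite{CLK}. Closer to our argument is the literature on the proportion of zero normal means \cite{Jin,CV}. The minimax problems studied there are invariant under sign changes, and do not compare the two kinds of data. Brennan, Vinayak and Jamieson \cite{BVJ} give conservative bounds on this proportion, and show that a two-point prior with effect size $\theta$ requires order $\theta^{-4}$ observations. This anticipates the $z$-value threshold in our Example~\ref{ex:one}. Kline and Walters \cite{KW} bound a null proportion by two moments, which is the linear case of the certificates below. We also borrow the confidence envelopes of \cite{GW}, and the use of Hermite polynomials and moment matching from \cite{LNS,CL,WY}. We know of no earlier general comparison between the numbers of hypotheses that $z$-values and $p$-values require.

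Section~\ref{sec:form} formulates the problem and states the main theorem. Section~\ref{sec:proc} develops the procedure and its optimality, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the appendices.

\section{Problem Formulation and Main Result}\label{sec:form}

\subsection{The problem statement}

We observe covariates $X_i$ and independent statistics $Z_i\sim\mathcal N(\mu_i,1)$, $i=1,\dots,m$, and test the hypotheses $\mu_i=0$. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. A procedure, possibly randomized, makes $R$ rejections, of which $V$ are false. It is \emph{valid at level $\alpha$} if
\[
\E\Bigl[\frac{V}{R\vee1}\Bigr]\le\alpha\qquad\text{for all fixed }\mu\in\R^m\text{ and }X_1,\dots,X_m.
\]
A \emph{$z$-value procedure} may use all the data. A \emph{$p$-value procedure} uses only the pairs $(X_i,2\Phi(-|Z_i|))$.

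Power is evaluated under a \emph{model}, in which the $(X_i,\mu_i)$ are i.i.d.\ and $\mu_i\mid X_i=x\sim G_x$. Let $f_x=G_x*\phi$ be the conditional density of $Z_i$, and let $\pi_x=G_x(\{0\})$. We say that \emph{the covariate determines the direction} if each $G_x$ is supported on $[0,\infty)$ or on $(-\infty,0]$. The side may depend on $x$ and need not be known. Examples 2.1 and 2.3 and Setup 1 of \cite{LS} have this property.

All limits are taken along a sequence of models and sample sizes tending to infinity, whose index we suppress. The models may change arbitrarily along the sequence, subject to one condition.

\begin{assumption}\label{as}
Every $G_x$ is supported on $[-B,B]$ for a fixed $B\ge1$. The covariate takes $J$ values, and $\log J=o(\log m)$ for each sample size $m$ under consideration.
\end{assumption}

Fix a discovery proportion $\rho\in(0,1)$. Define $\aZ(m)$ as the infimum of the levels $\alpha\in(0,1]$ for which some sequence of valid $z$-value procedures on $m$ hypotheses satisfies
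\begin{equation}\label{eq:goal}
P(R\ge\rho m)\longrightarrow1.
\end{equation}
Define $\aP(m)$ in the same way with $p$-value procedures. Each is a single number attached to the whole sequence. The procedures in these definitions may be designed with full knowledge of the model. Requiring \eqref{eq:goal} excludes rules that meet the FDR constraint by rejecting a great deal with small probability; see \cite{NW}.

\subsection{Information loss that oracles cannot see}

In the next two examples $X\in\{-1,0,1\}$, with $P(X=0)=(1-\rho)/2$ and the other two values equally likely. The effect size $\theta$ tends to zero, and $\epsilon\in(0,1)$ is arbitrary.

\begin{example}[Equal effects]\label{ex:one}
Fix $w\in(0,1]$. Independently of $X$, let $\mu=\theta X$ with probability $w$, and $\mu=0$ otherwise. This is a weak-effect version of \cite[Example 2.3]{LS}. Both oracles need the level $1-w$ in the limit, whereas
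\[
\aZ(m)=\begin{cases}1,&m\le\theta^{-4+\epsilon},\\1-w,&m\ge\theta^{-4-\epsilon},\end{cases}
\qquad
\aP(m)=\begin{cases}1,&m\le\theta^{-8+\epsilon},\\1-w,&m\ge\theta^{-8-\epsilon}.\end{cases}
\]
\end{example}

\begin{example}[A few larger effects]\label{ex:two}
Let $\mu=X\min(\theta\xi,1)$, where $\xi$ is independent of $X$ and
\[
P(\xi=1)=1-\omega,\qquad P(\xi>t)=\omega t^{-2}\quad(t\ge1),\qquad\omega=\{\log(1/\theta)\}^{-2}.
\]
Both oracles classify every hypothesis correctly. Yet
\[
\aZ(m)=0\ \text{ if }m\ge\theta^{-4-\epsilon},\qquad\aP(m)=1\ \text{ if }m\le\exp(\theta^{-1+\epsilon}).
\]
\end{example}

Example~\ref{ex:two} is Example~\ref{ex:one} with $w=1$ and a vanishing fraction of the effects made \emph{stronger}. The $z$-values still succeed with the same number of hypotheses. The $p$-values can no longer rule out that the stronger effects are the only nonzero ones.

\subsection{The exchange rates}

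The examples are the two extremes of a general law. Let
\[
g(t)=\frac{2t}{1+t},
\]
the level whose odds are twice those of $t$.

\begin{theorem}[The worth of the signs]\label{thm:main}
Let $m,M\to\infty$, let Assumption~\ref{as} hold, and fix $\epsilon\in(0,1/4)$.
\begin{enumerate}
\item[(a)] If the covariate determines the direction and $M\le m^{2-\epsilon}$, then $\aZ(m)\le\aP(M)$.
\item[(b)] If $M\ge\exp(m^{1/4+\epsilon})$, then $\aP(M)\le g(\aZ(m))$.
\item[(c)] If $\pi_x\ge\pi_*$ for all $x$ and a constant $\pi_*>0$, then $\aP(M)\le g(\aZ(m))/\pi_*$, whatever the relation between $m$ and $M$.
\item[(d)] The exponents in (a) and (b) are sharp. Among sequences of models in which the covariate determines the direction, there is one with
\[
\aZ(m)=1\quad\text{and}\quad\aP(M)=0\quad\text{for all }M\ge m^{2+\epsilon},
\]
and another with
\[
\aZ(m)=0\quad\text{and}\quad\aP(M)=1\quad\text{for all }M\le\exp(m^{1/4-\epsilon}).
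\]
The factor two is also sharp: there are fixed models with $\aP(M)/\aZ(m)$ arbitrarily close to $2$ for all $m,M\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) is not a worst-case statement. It holds for every sequence of models in which the covariate determines the direction. Part (c) locates the large losses: they require covariate values at which nulls are rare, that is, highly informative side information. Parts (a)--(c) are constructive. Algorithm~\ref{alg} below, or its $p$-value version, achieves \eqref{eq:goal} at any level in $(0,1)$ that exceeds the right-hand side, without knowing the model.

\section{An Optimal Data-Driven Procedure}\label{sec:proc}

\subsection{Preliminaries: the oracle level and null certificates}

For densities $f=(f_x)$, numbers $\lambda=(\lambda_x)$ in $[0,1]$, and a rejection probability $\psi(x,z)\in[0,1]$, put
\[
\mathsf r(\psi)=\E\int\psi(X,z)f_X(z)\,dz,\qquad
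\mathsf v(\psi)=\E\Bigl[\lambda_X\int\psi(X,z)\phi(z)\,dz\Bigr],
\]
and define
\[
Q(f,\lambda)=\rho^{-1}\inf\{\mathsf v(\psi):\mathsf r(\psi)\ge\rho\}\in[0,1].
\]
Then $Q(f,\pi)$ is the level needed by the $z$-value oracle, which thresholds the conditional local false discovery rate $\pi_x\phi(z)/f_x(z)$. A bar will denote symmetrization about zero, so that $\bar f_x(z)=\{f_x(z)+f_x(-z)\}/2$. The $p$-value oracle needs the level $Q(\bar f,\pi)$. Lemma~\ref{lem:Q} shows that
\[
Q(f,\pi)\le Q(\bar f,\pi)\le g(Q(f,\pi)).
\]

A valid procedure has to replace $\pi_x$ by a bound that the data support. Call a real polynomial $q(\mu)=\sum_kq_k\mu^k$ a \emph{certificate} if $q(0)=1$. Every certificate satisfies $G(\{0\})\le\int q^2\,dG$. The difficulty of estimating this integral is measured by
\[
\|q\|^2=\sum_{k\ge0}k!\,q_k^2.
\]
We define the \emph{certifiable null proportion at precision $\tau$} as
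\begin{equation}\label{eq:Lambda}
\Lambda_\tau(G)=\inf_{q(0)=1}\Bigl\{\int q^2\,dG+\tau\|q-1\|^2\Bigr\}.
\end{equation}
It lies between $G(\{0\})$ and $1$, and is nondecreasing in $\tau$. It is a regularized Christoffel function, similar to that of \cite{PBV}. The unregularized function gives the largest atom compatible with given moments \cite{Akh}.

\subsection{The procedure}

The Hermite polynomials satisfy $\E\,\He_k(Z_i)=\mu_i^k$, which gives an empirical version of \eqref{eq:Lambda}.

\begin{algo}\label{alg}
Given $\alpha\in(0,1)$, set $\eta=\alpha/\log(3m)$ and $\hat B=\max_i|Z_i|+\sqrt{2\log(3/\eta)}$. Let $N_x=\#\{i:X_i=x\}$, and ignore values $x$ with $N_x=0$.
\begin{enumerate}
\item Compute
\[
\hat s_{x,k}=\frac1{N_x}\sum_{i:X_i=x}\He_k(Z_i),\qquad
\hat\tau_{x,d}=2^{d+2}d\,e^{\hat B\sqrt{2d}}\sqrt{\frac{6J}{\eta N_x}}.
\]
\item Let $\hat\lambda_x$ be the positive part of
\[
\min_{0\le d\le\log m}\ \inf_{\deg q\le d,\ q(0)=1}\Bigl\{\sum_{j,k}q_jq_k\hat s_{x,j+k}+\hat\tau_{x,d}\|q\|^2\Bigr\}.
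\]
\item For cutoffs $-\infty\le a_x\le b_x\le\infty$, let $R$ count the $i$ with $Z_i\notin(a_{X_i},b_{X_i})$, and put
\[
\hat V=\sum_xN_x\hat\lambda_x\{\Phi(a_x)+\Phi(-b_x)\}+\sqrt{2Jm\log(6J/\eta)}.
\]
Maximize $R$ subject to $\hat V\le(\alpha-\eta)R$, and reject the hypotheses counted. If no cutoffs are feasible, reject nothing.
\end{enumerate}
The \emph{$p$-value version} applies these steps to the $|Z_i|$ multiplied by independent fair signs.
\end{algo}

The choice $d=0$ shows that $\hat\lambda_x\le1$. When the quadratic form in Step 2 has a positive definite matrix $S$, its infimum is $1/(S^{-1})_{00}$. Step 3 takes $O(m^2)$ operations: find the cheapest cutoffs for each $x$ and each number of rejections, and combine them by dynamic programming.

\begin{theorem}[Finite-sample FDR control]\label{thm:valid}
For all $m$, all covariates and all $\mu\in\R^m$, both versions of Algorithm~\ref{alg} satisfy $P\{V>(\alpha-\eta)R\}\le\eta$. In particular, both are valid at level $\alpha$.
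\end{theorem}

No bound on the effects is needed here. Under Assumption~\ref{as}, no valid procedure does appreciably better. Write $\Lambda_\tau=(\Lambda_\tau(G_x))_x$ and $\bar\Lambda_\tau=(\Lambda_\tau(\bar G_x))_x$.

\begin{theorem}[The best achievable level]\label{thm:env}
Under Assumption~\ref{as}, for every $\epsilon\in(0,1/2)$,
\[
\limsup Q(f,\Lambda_{m^{-1/2-\epsilon}})\ \le\ \aZ(m)\ \le\ \limsup Q(f,\Lambda_{m^{-1/2+\epsilon}}).
\]
Algorithm~\ref{alg} satisfies \eqref{eq:goal} at every level above the right-hand side. The same holds for $\aP(m)$ and the $p$-value version, with $(\bar f,\bar\Lambda)$ in place of $(f,\Lambda)$.
\end{theorem}

Thus one procedure, given $m^{1+o(1)}$ hypotheses, matches every valid procedure tailored to the model and given $m$. Algorithm~\ref{alg} uses the normality of the non-null statistics. Finite-sample ZAP does not, since it allows arbitrary alternatives \cite{LS}. That wider guarantee rules out the gains in our examples.

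\begin{proposition}\label{prop:free}
Suppose that a procedure has FDR at most $\alpha$ under every i.i.d.\ two-group model $(1-w_x)\phi+w_xf_{1,x}$, with arbitrary densities $f_{1,x}$. In Examples~\ref{ex:one} and~\ref{ex:two}, if $\log m=o(\theta^{-2})$, then $\limsup P(R\ge\rho m)\le\alpha$.
\end{proposition}

\subsection{How the signs enter}

Even and odd polynomials are orthogonal both in $L^2(\bar G)$ and for $\|\cdot\|$. Hence $\Lambda_\tau(\bar G)$ is the infimum in \eqref{eq:Lambda} over \emph{even} certificates. Discarding the signs therefore has two consequences: it makes the rejection regions symmetric, and it makes the certificates even. The first costs at most the factor two. The second drives the exchange rates.

In Example~\ref{ex:one}, the $z$-values can use $1-\mu/\theta$, whose norm is of order $\theta^{-1}$. The $p$-values must use $1-\mu^2/\theta^2$, whose norm is of order $\theta^{-2}$. The next lemma shows that such a square root is always available.

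\begin{lemma}[Square root of an even certificate]\label{lem:root}
For every even certificate $q$ of degree $2d$ there is a certificate $u$ of degree $d$ with
\[
|u(\mu)|\le|q(\mu)|\quad\text{for all }\mu\ge0,\qquad\|u\|^2\le7^d\,\|q\|.
\]
\end{lemma}

Certificates of degree $o(\log m)$ always suffice (Lemma~\ref{lem:trunc}), so the factor $7^d$ is $m^{o(1)}$. This gives Theorem~\ref{thm:main}(a). For part (b), $m$ $z$-values cannot certify as nonzero any effect much smaller than $m^{-1/4}$. An even Chebyshev-type polynomial certifies all the larger ones, and its norm is $\exp(m^{1/4+o(1)})$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} gives the warning of \cite{LS} a precise size. Where nulls are common at every covariate value, reducing to $p$-values costs a constant factor in the level. Where the covariate isolates many weak effects of a common direction, it can cost all the power over an exponentially wide range of problem sizes, and a comparison of oracles gives no hint of this.

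The results have limits. The power statements are asymptotic. The constants in Algorithm~\ref{alg} were chosen for ease of proof, and we make no claim about its power at moderate $m$. Certification also relies on the stated noise distribution, and Proposition~\ref{prop:free} shows that some such reliance is unavoidable. A continuous covariate can be binned without affecting validity, but optimality is then relative to the bins. Effects of order $\sqrt{\log m}$ and polynomially rare discoveries are not covered. Nor are high-dimensional covariates, for which the signs may also help to learn which covariates matter.

\appendix

\section{Oracle procedures}

\begin{lemma}\label{lem:Q}
Let $(f,\lambda)$ and $(f',\lambda')$ share the same covariate distribution.
\begin{enumerate}
\item[(i)] $Q(f',\lambda')\le Q(f,\lambda)+\dfrac{\E(\lambda'_X-\lambda_X)_+}{\rho}+\dfrac{\E\|f'_X-f_X\|_1}{\rho(1-\rho)}$.
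\item[(ii)] $Q(f,\lambda)\le Q(\bar f,\lambda)$.
\item[(iii)] If $\lambda_x\phi\le f_x$ for all $x$, then $Q(\bar f,\lambda)\le g(Q(f,\lambda))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\Delta=\E\|f'_X-f_X\|_1$ and $\zeta=\min\{1,\Delta/(1-\rho)\}$. If $\psi$ is feasible for $f$, then $(1-\zeta)\psi+\zeta$ is feasible for $f'$. This is clear for $\zeta=1$, and otherwise $(1-\zeta)(\rho-\Delta)+\zeta\ge\rho$. Its cost under $\lambda'$ is at most $\mathsf v(\psi)+\E(\lambda'_X-\lambda_X)_++\zeta$.

(ii) Under $\bar f$, replacing $\psi(x,\cdot)$ by its even part changes neither $\mathsf r$ nor $\mathsf v$. An even $\psi$ has the same $\mathsf r$ under $f$ and $\bar f$.

(iii) Let $\psi$ be feasible for $f$, scaled down so that $\mathsf r(\psi)=\rho$. Put $v=\mathsf v(\psi)$ and $\psi'(x,z)=\psi(x,z)\vee\psi(x,-z)$. Then $\mathsf v(\psi')\le2v$. By assumption $\mathsf r-\mathsf v$ is monotone in $\psi$, so $\mathsf r(\psi')-\mathsf v(\psi')\ge\rho-v\ge0$. Therefore
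\[
\frac{\mathsf v(\psi')}{\mathsf r(\psi')}\le\frac{2v}{2v+\rho-v}=g(v/\rho).
\]
The even function $\rho\psi'/\mathsf r(\psi')$ is feasible for $\bar f$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:sym}
A valid $z$-value procedure, applied to the $|Z_i|$ with independent fair signs, is a valid $p$-value procedure. Moreover, $\aP(m)$ for the model $(G_x)$ equals $\aZ(m)$ for the model $(\bar G_x)$.
\end{lemma}

\begin{proof}
For independent fair signs $\sigma_i$, the vectors $(\sigma_i|Z_i|)$ and $(\sigma_iZ_i)$ have the same law. Given the signs, the latter is normal with means $\sigma_i\mu_i$ and the same set of nulls. So every error guarantee that holds for all $\mu$ carries over. Under $(G_x)$, the new data follow the model $(\bar G_x)$. Conversely, a $p$-value procedure is a $z$-value procedure for which $R$ has the same law under both models.
\end{proof}

It therefore suffices to prove Theorems~\ref{thm:valid} and~\ref{thm:env} for $z$-values.

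\section{Properties of certificates}

We use three classical facts about a polynomial $q$ of degree at most $n$; see \cite{BE}.
\begin{enumerate}
\item[(F1)] On any interval $I$, $\sup_I|q|^2\le(n+1)^2|I|^{-1}\int_I|q|^2$. This follows from the Legendre expansion.
\item[(F2)] (Bernstein) If $|q|\le1$ on $[-1,1]$, then $|q(z)|\le(|z|+\sqrt{1+|z|^2})^n\le e^{n|z|}$ for all $z\in\mathbb C$.
\item[(F3)] (Jensen) If $q(0)=1$ and $q$ has zeros $z_j$, then $\prod_j\max(1,r/|z_j|)\le\max_{|z|=r}|q(z)|$.
\end{enumerate}
By Cauchy--Schwarz, every certificate also satisfies
\begin{equation}\label{eq:CS}
|q(z)|\le\|q\|e^{|z|^2/2},\qquad|q(z)-1|\le\|q-1\|(e^{|z|^2}-1)^{1/2}.
\end{equation}
From now on, all $o(1)$ terms are uniform over distributions $G$ on $[-B,B]$.

\begin{lemma}[Low degree suffices]\label{lem:trunc}
Let $\tau\to0$, $L=\log(1/\tau)$ and $D_\tau=\lceil L/\sqrt{\log L}\rceil$. There is a certificate $q$ of degree at most $D_\tau$ with $\tau\|q\|^2\le2$ and
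\[
\int q^2\,dG+\tau\|q\|^2\le\Lambda_\tau(G)+o(1).
\]
If $G$ is symmetric, $q$ can be taken even.
\end{lemma}

\begin{proof}
Choose a certificate, even if $G$ is symmetric, whose objective in \eqref{eq:Lambda} is at most $\min\{1,\Lambda_\tau(G)+\tau\}$. Its squared norm is at most $2/\tau$. Delete its terms of degree above $D=D_\tau$. The norm does not increase. On $[-B,B]$, the square of the deleted part is at most
\[
\frac2\tau\sum_{k>D}\frac{B^{2k}}{k!}\le2e^{L+B^2}\frac{B^{2D}}{D!}\longrightarrow0,
\]
because $(D\log D)/L\to\infty$. The triangle inequality in $L^2(G)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:root}]
The case $d=0$ is trivial. Otherwise write $q(z)=\prod_{j=1}^d(1-z^2/z_j^2)$, put $t_j=|z_j|$, and let $u(\mu)=\prod_j(1-\mu/t_j)$. For $\mu\ge0$,
\[
|1-\mu/t_j|\le|1-\mu^2/t_j^2|\le|1-\mu^2/z_j^2|,
\]
which proves the first claim. Let $r=\sqrt d$ and $A=\prod_j\max(1,r/t_j)$. The zeros of $q$ are the $\pm z_j$, so (F3) and \eqref{eq:CS} give $A^2\le\|q\|e^{d/2}$. Since $k!\le r^{2k}$ for $k\le d$,
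\[
\|u\|\le\sum_k|u_k|r^k=\prod_j(1+r/t_j)\le2^dA.
\]
Hence $\|u\|^2\le(4\sqrt e)^d\|q\|\le7^d\|q\|$.
\end{proof}

\begin{lemma}\label{lem:square}
Fix $\epsilon\in(0,1)$. If $G$ is supported on $[0,B]$ or on $[-B,0]$, then as $\tau\to0$,
\[
\Lambda_\tau(G)\le\Lambda_{\tau^{2-\epsilon}}(\bar G)+o(1).
\]
\end{lemma}

\begin{proof}
By reflection, assume the support is in $[0,B]$. Let $q$ be the even certificate of Lemma~\ref{lem:trunc} for $\bar G$ at precision $\tau^{2-\epsilon}$. Its degree $2d$ is $o(\log(1/\tau))$. The certificate $u$ of Lemma~\ref{lem:root} satisfies $\int u^2\,dG\le\int q^2\,dG=\int q^2\,d\bar G$, and
\[
\tau\|u\|^2\le\sqrt2\,7^d\tau^{\epsilon/2}\longrightarrow0.\qedhere
\]
\end{proof}

\begin{lemma}[Resolution]\label{lem:res}
For all $h,\tau>0$ and odd $k\ge1$,
\begin{align}
\Lambda_\tau(G)&\ge G([-h,h])-2\{(e^{h^2}-1)/\tau\}^{1/2},\label{eq:reslow}\\
\Lambda_\tau(G)\le\Lambda_\tau(\bar G)&\le G([-h,h])+\frac{B^2}{k^2h^2}+\tau\,9^kk!.\label{eq:resup}
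\end{align}
\end{lemma}

\begin{proof}
In \eqref{eq:Lambda} we may assume $\tau\|q-1\|^2\le1$. Then \eqref{eq:reslow} follows from \eqref{eq:CS} and $q^2\ge1-2|q-1|$.

The first inequality in \eqref{eq:resup} holds because $\Lambda_\tau(\bar G)$ is an infimum over fewer certificates. For the second, let $T_k$ be the Chebyshev polynomial. For odd $k$ we have $T_k(\sin t)=\pm\sin kt$. So $|T_k(y)|\le\min(1,k|y|)$ on $[-1,1]$, and $T_k'(0)=\pm k$. With the appropriate sign,
\[
q(\mu)=\pm\frac{B\,T_k(\mu/B)}{k\mu}
\]
is an even certificate with $|q(\mu)|\le\min\{1,B/(k|\mu|)\}$ on $[-B,B]$. By the three-term recurrence, the absolute coefficients of $T_k$ sum to at most $3^k$. As $B\ge1$, this gives $\|q\|^2\le9^kk!$.
\end{proof}

\section{Proofs for the data-driven procedure}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Let $b=\max_i|\mu_i|$. We use three events, each of probability at least $1-\eta/3$.

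The first is $\{b\le\hat B\}$. Its probability is bounded by applying the normal tail inequality to one index at which $b$ is attained.

For the second, the identity $\He_k(\mu+y)=\sum_j\binom kj\mu^j\He_{k-j}(y)$ and orthogonality give
\[
\E\,\He_k(Z_i)^2=k!\sum_{j\le k}\binom kj\frac{\mu_i^{2j}}{j!}\le k!\sum_j\frac{(kb^2)^j}{(j!)^2}\le k!\,e^{2b\sqrt k}.
\]
Let $s_{x,k}=N_x^{-1}\sum_{i:X_i=x}\mu_i^k$. By Chebyshev's inequality and $\sum k^{-2}<2$, with probability at least $1-\eta/3$,
\[
|\hat s_{x,k}-s_{x,k}|\le k\sqrt{k!}\,e^{b\sqrt k}\sqrt{6J/(\eta N_x)}\qquad\text{for all }x\text{ and }k.
\]
If $\deg q\le d$, then $(j+k)!\le2^{j+k}j!\,k!$ and Cauchy--Schwarz give $\sum_{j,k}|q_jq_k|\sqrt{(j+k)!}\le2^{d+1}\|q\|^2$. So on this event, for all $x$, $d$ and such $q$,
\begin{equation}\label{eq:dev}
\Bigl|\sum_{j,k}q_jq_k(\hat s_{x,j+k}-s_{x,j+k})\Bigr|\le2^{d+2}d\,e^{b\sqrt{2d}}\sqrt{\frac{6J}{\eta N_x}}\ \|q\|^2.
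\end{equation}
Let $n_x$ be the number of nulls with $X_i=x$. Every certificate satisfies
\[
n_x\le\sum_{i:X_i=x}q(\mu_i)^2=N_x\sum_{j,k}q_jq_ks_{x,j+k}.
\]
On the first two events, therefore, $n_x\le N_x\hat\lambda_x$ for all $x$.

The third event is that, for every $x$ and $t$, the number of null $Z_i\le t$ with $X_i=x$ differs from $n_x\Phi(t)$ by at most $\{N_x\log(6J/\eta)/2\}^{1/2}$. Its probability is bounded by the inequality $P(\sup|F_n-F|>y)\le2e^{-2ny^2}$ for an empirical distribution function \cite{Mas}. Add the two tails and use $\sum_x\sqrt{N_x}\le\sqrt{Jm}$. On all three events, $V\le\hat V$ for all cutoffs simultaneously, and hence $V\le(\alpha-\eta)R$. The FDR is at most $(\alpha-\eta)+\eta$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:env}]
Put $\tau=m^{-1/2+\epsilon}$ and $Q^*=\limsup Q(f,\Lambda_\tau)$. There is nothing to prove if $Q^*=1$, so let $\alpha\in(Q^*,1)$.

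Write $p_x=P(X=x)$, and call $x$ large if $p_x\ge1/(J\log m)$. The other values have total probability at most $1/\log m$. The sum $\sum_x|N_x/m-p_x|$ has mean at most $\sqrt{J/m}$, so it is at most $m^{-1/4}$ with probability tending to one. In that case $N_x\ge m^{1-o(1)}$ for all large $x$. Also $\hat B=O(\sqrt{\log m})$ with probability tending to one. Since $D=D_\tau=o(\log m)$, we get $\hat\tau_{x,D}\le m^{-1/2+o(1)}$ for all large $x$.

Let $q^{(x)}$ be the certificate of Lemma~\ref{lem:trunc} for $G_x$. Conditionally on the covariates alone, the derivation of \eqref{eq:dev} applies with $\int\mu^k\,dG_x$ in place of $s_{x,k}$ and $B$ in place of $b$. As $\eta\to0$, with probability tending to one all large $x$ satisfy
\begin{equation}\label{eq:lamhat}
\hat\lambda_x\le\int(q^{(x)})^2\,dG_x+m^{-1/2+o(1)}\|q^{(x)}\|^2\le\Lambda_\tau(G_x)+o(1).
\end{equation}

Fix $\zeta\in(0,\rho(\alpha-Q^*))$. Take a nearly optimal $\psi$ for $Q(f,\Lambda_\tau)$ and replace it by $(1-\zeta)\psi+\zeta$. Then
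\[
\mathsf r(\psi)\ge\rho+\zeta(1-\rho),\qquad\mathsf v(\psi)\le\rho Q^*+\zeta+o(1).
\]
The ratio $f_x(z)/\phi(z)=\int e^{\mu z-\mu^2/2}\,dG_x(\mu)$ is strictly convex or constant. By the Neyman--Pearson lemma, each $\psi(x,\cdot)$ can be replaced by the indicator of the complement of an interval $(a_x,b_x)$, with the same $\mathsf v$ and no smaller $\mathsf r$.

For these nonrandom cutoffs, Chebyshev's inequality gives $R\ge\rho m$ with probability tending to one. By \eqref{eq:lamhat} and $\hat\lambda_x\le1$, we have $\hat V/m\le\rho Q^*+\zeta+o_P(1)$, and $\rho Q^*+\zeta<\rho\alpha$. So the cutoffs are feasible with probability tending to one, and the maximizer in Step 3 rejects at least as many hypotheses.
\end{proof}

\section{Proofs of the lower bounds}

The key step is to move the whole certifiable proportion to zero without visibly changing the data.

\begin{lemma}[A least favorable distribution]\label{lem:lf}
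Fix $\epsilon\in(0,1/2)$ and let $m\to\infty$. For each $G$ on $[-B,B]$ there is a distribution $G'$ on $\R$ with
\[
G'(\{0\})\ge\Lambda_{m^{-1/2-\epsilon}}(G)-o(1),\qquad\chi^2(G'*\phi\,\|\,G*\phi)=o(1/m).
\]
\end{lemma}

\begin{proof}
Put
\[
\kappa=\epsilon/10,\qquad n=\lceil\log m\rceil,\qquad A=\kappa\sqrt{\log m},\qquad\gamma=m^{-1/2-\epsilon/2},
\]
and take $m$ so large that $\kappa A\ge2B$. Let $U$ be uniform on $[-A,A]$, and let $\tilde G=(1-\gamma)G+\gamma U$. Define
\begin{equation}\label{eq:t}
t=\min_{\pm}\ \min_{\deg q\le n,\ q(0)=1}\int(1\pm\mu/A)\,q(\mu)^2\,d\tilde G(\mu).
\end{equation}
Both quadratic forms are positive definite, so the minimum is attained and $t>0$. Taking $q=1$ with the better sign gives $t\le1$.

\emph{Step 1: construction.} Let $t'=(1-1/m)t$ and $\mathcal L(p)=\int p\,d\tilde G-t'p(0)$. By \eqref{eq:t}, $\mathcal L((1\pm\mu/A)q^2)>0$ for both signs and every nonzero $q$ of degree at most $n$. So $\langle p,q\rangle=\mathcal L(pq)$ is an inner product on these polynomials. The self-adjoint operator $T$ defined by $\langle Tp,q\rangle=\mathcal L(\mu pq)$ has spectrum in $[-A,A]$.

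Let $\nu$ be the spectral measure of $T$ at the constant polynomial $1$. Since $T^j1=\mu^j$ for $j\le n$, we have $\int\mu^k\,d\nu=\mathcal L(\mu^k)$ for $0\le k\le2n$. Thus $G'=\nu+t'\delta_0$ is a probability distribution on $[-A,A]$. It has mass at least $t'$ at zero, and shares its first $2n$ moments with $\tilde G$.

\emph{Step 2: the data barely change.} Let $c$ be the mean of $G$, and let $\Delta_k=\int(\mu-c)^k\,d(G'-G)$. Jensen's inequality gives $(G*\phi)(z)\ge e^{-B^2/2}\phi(z-c)$. Expanding $\phi(z-\mu)/\phi(z-c)$ in Hermite polynomials, as in \cite{WY}, yields
\[
\chi^2(G'*\phi\,\|\,G*\phi)\le e^{B^2/2}\sum_k\frac{\Delta_k^2}{k!}.
\]
We have $|\Delta_k|\le2\gamma(2A)^k$ for $k\le2n$, and $|\Delta_k|\le2(2A)^k$ for all $k$. Using $1\le e^{k-2n}$ for $k>2n$, the sum is at most
\[
4\gamma^2e^{4A^2}+4e^{-2n}e^{4eA^2}\le4m^{-1-\epsilon+4\kappa^2}+4m^{-2+4e\kappa^2}=o(1/m).
\]

\emph{Step 3: the atom is large.} Let $q$ attain \eqref{eq:t}. The two components of $\tilde G$ give
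\[
\int q^2\,dG\le\frac{t}{(1-\gamma)(1-B/A)}=t+o(1),\qquad\frac1A\int_{-A/2}^{A/2}q^2\le\frac4\gamma.
\]
Put $r=\kappa A$. By (F1) and (F2) on $[-A/2,A/2]$,
\[
\max_{|z|\le r}|q(z)|\le K:=2(n+1)\gamma^{-1/2}e^{2\kappa n},\qquad K^2=m^{1/2+0.9\epsilon+o(1)}.
\]
Cauchy's estimate gives $|q_k|\le Kr^{-k}$. Let $\tilde q$ consist of the terms of $q$ of degree at most $r^2=\kappa^4\log m$. For these degrees $k!\le r^{2k}$, so
\[
m^{-1/2-\epsilon}\|\tilde q\|^2\le m^{-1/2-\epsilon}(r^2+1)K^2\longrightarrow0.
\]
On $[-B,B]$,
\[
|q-\tilde q|\le2K(B/r)^{r^2}=2Km^{-\kappa^4\log(r/B)}\longrightarrow0,
\]
because $r\to\infty$. Using $\tilde q$ in \eqref{eq:Lambda} gives $\Lambda_{m^{-1/2-\epsilon}}(G)\le t+o(1)=t'+o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:env}]
Apply Lemma~\ref{lem:lf} to each $G_x$, and mark the resulting model by primes. The Kullback--Leibler divergence is additive and bounded by $\chi^2$. By Pinsker's inequality, the laws of the whole data set under the two models are at total variation distance $o(1)$.

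In the new model, the variables $\ell_i=P'(\mu_i=0\mid X_i,Z_i)\in[0,1]$ are i.i.d. Let $c$ be a $\rho$-quantile of $\ell_1$, and put
\[
W=c-\frac1{\rho m}\sum_{i=1}^m(c-\ell_i)_+.
\]
The rule that rejects when $\ell_i<c$, and randomizes at $c$ so that $\mathsf r=\rho$, has $\mathsf v=\rho\,\E'W$. Hence $\E'W\ge Q(f',\pi')$. The standard deviation of $W$ is at most $1/(\rho\sqrt m)$.

Consider any procedure valid at level $\alpha$. Given the data and its randomization, the mean of $V/(R\vee1)$ is the average of $\ell_i$ over the rejected hypotheses. Since $\ell_i\ge c-(c-\ell_i)_+$, this average is at least $W$ when $R\ge\rho m$. Therefore
\[
\alpha\ge\E'\bigl[W\,I(R\ge\rho m)\bigr]\ge Q(f',\pi')\,P'(R\ge\rho m)-\frac1{\rho\sqrt m}.
\]
Lemmas~\ref{lem:lf} and~\ref{lem:Q}(i) give $Q(f',\pi')\ge Q(f,\Lambda_{m^{-1/2-\epsilon}})-o(1)$. We conclude that
\[
Q(f,\Lambda_{m^{-1/2-\epsilon}})\,P(R\ge\rho m)\le\alpha+o(1),
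\]
and \eqref{eq:goal} gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
In both examples $\int|\mu|\,dG_x\le2\theta$ and $\int\mu^2\,dG_x\to0$. Jensen's inequality gives
\[
f_x(z)/\phi(z)\ge\exp\{-2\theta|z|-o(1)\}\ge1-\zeta\qquad\text{for }|z|\le\sqrt{2\log m},
\]
where $\zeta\to0$. The rest of the line has standard normal probability $o(1/m)$. Let $f'_x$ be the density proportional to $\max\{f_x,(1-\zeta)\phi\}$. Then $\|f'_x-f_x\|_1=o(1/m)$, and $f'_x$ is a two-group model with non-null probability $o(1)$. In that model the expected number of non-nulls is $o(m)$. Hence
\[
\alpha\ge P'(R\ge\rho m)-o(1)=P(R\ge\rho m)-o(1).\qedhere
\]
\end{proof}

\section{Proof of the exchange rates}

\subsection{Parts (a)--(c) of Theorem~\ref{thm:main}}

(a) Put $\epsilon'=\epsilon/16$ and $\tau=m^{-1/2+\epsilon'}$. Since $(2-\epsilon)(1/2+\epsilon')\le(2-\epsilon/2)(1/2-\epsilon')$, we have $M^{-1/2-\epsilon'}\ge\tau^{2-\epsilon/2}$. Lemma~\ref{lem:square} and Lemma~\ref{lem:Q}(i),(ii) give
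\[
Q(f,\Lambda_\tau)\le Q(\bar f,\bar\Lambda_{M^{-1/2-\epsilon'}})+o(1).
\]
Apply the upper bound of Theorem~\ref{thm:env} on the left and its lower bound on the right.

(b) Put $\tau=m^{-1/2-\epsilon}$, $h=\sqrt\tau/\log m$ and $\sigma=M^{-1/4}$. Let $k$ be the least odd integer exceeding $(B\log m)/h$. Then
\[
\log(9^kk!)=O(m^{1/4+\epsilon/2}\log^3m)=o(\log M).
\]
With $\pi^\circ_x=G_x([-h,h])$, Lemma~\ref{lem:res} gives
\[
\Lambda_\sigma(\bar G_x)-o(1)\le\pi^\circ_x\le\Lambda_\tau(G_x)+o(1).
\]
Let $f^\circ_x$ be the density obtained by moving the mass of $G_x$ on $[-h,h]$ to zero. Then $\|f^\circ_x-f_x\|_1\le h$ and $\pi_x^\circ\phi\le f^\circ_x$. By Lemma~\ref{lem:Q}(i),(iii),
\[
Q(\bar f,\bar\Lambda_\sigma)\le Q(\bar f^\circ,\pi^\circ)+o(1)\le g(Q(f^\circ,\pi^\circ))+o(1)\le g(Q(f,\Lambda_\tau))+o(1).
\]
Theorem~\ref{thm:env} again finishes the proof.

(c) For all $\sigma$ and $\tau$ we have $\Lambda_\sigma(\bar G_x)\le1\le\pi_x/\pi_*$ and $\pi_x\le\Lambda_\tau(G_x)$. By Lemma~\ref{lem:Q}(iii),
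\[
Q(\bar f,\bar\Lambda_\sigma)\le Q(\bar f,\pi)/\pi_*\le g(Q(f,\Lambda_\tau))/\pi_*,
\]
and Theorem~\ref{thm:env} applies.\qed

\subsection{Examples \ref{ex:one} and \ref{ex:two}}

In both examples $\|f_x-\phi\|_1\to0$, $\Lambda_\tau(G_0)=1$, $\Lambda_\tau(G_{-1})=\Lambda_\tau(G_1)$ and $P(X\ne0)>\rho$. Lemma~\ref{lem:Q}(i) therefore gives
\[
Q(f,\Lambda_\tau)=\Lambda_\tau(G_1)+o(1),\qquad Q(\bar f,\bar\Lambda_\tau)=\Lambda_\tau(\bar G_1)+o(1).
\]

\emph{Example~\ref{ex:one}.} By Cauchy--Schwarz, the infimum of $\|q-1\|^2$ subject to $q(\theta)=1+y$ is $y^2/K$. Here $K=e^{\theta^2}-1$ over all certificates, and $K=\cosh(\theta^2)-1$ over even ones. The infimum in \eqref{eq:Lambda} is thus
\[
\min_y\Bigl\{1-w+w(1+y)^2+\frac{\tau y^2}K\Bigr\}=1-w+\frac{w\tau}{\tau+wK}.
\]
The two values of $K$ are asymptotic to $\theta^2$ and $\theta^4/2$. Theorem~\ref{thm:env}, with a small enough $\epsilon$, gives all four claims.

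\emph{Example~\ref{ex:two}.} The certificate $1-\mu/\theta$ gives
\[
\Lambda_\tau(G_1)\le\omega\{1+2\log(1/\theta)\}+\tau/\theta^2.
\]
If $m\ge\theta^{-4-\epsilon}$, this tends to zero for $\tau=m^{-1/2+\epsilon'}$ with $\epsilon'$ small. So $\aZ(m)=0$.

Now let $m\le\exp(\theta^{-1+\epsilon})$, and put $\sigma=\exp(-\theta^{-1+\epsilon})\le m^{-3/4}$. Let $q$ be the even certificate of Lemma~\ref{lem:trunc} for $\bar G_1$ at precision $\sigma$. Its degree is eventually at most $\theta^{-1+\epsilon}$. Write $q(\mu)=1+\mu^2u(\mu^2)$. Under $G_1$, the variable $\mu^2$ has density $\omega\theta^2/t^2$ on $(\theta^2,1)$, so
\[
\omega\theta^2\int_{\theta^2}^1u(t)^2\,dt\le\int(q-1)^2\,dG_1=O(1).
\]
Applying (F1) on $[\theta^2,1]$,
\[
|q(\theta)-1|=\theta^2|u(\theta^2)|=O\Bigl(\theta^2\cdot\theta^{-1+\epsilon}\cdot\frac1{\theta\sqrt\omega}\Bigr)=O\bigl(\theta^\epsilon\log(1/\theta)\bigr)\longrightarrow0.
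\]
Hence $\Lambda_{m^{-3/4}}(\bar G_1)\ge\Lambda_\sigma(\bar G_1)\ge(1-\omega)q(\theta)^2-o(1)\to1$, and $\aP(m)=1$.\qed

\subsection{Part (d) of Theorem~\ref{thm:main}}

For the first claim, take Example~\ref{ex:one} with $w=1$ and $\theta=m^{-1/4-\epsilon/16}$. Then $\theta^{-4}=m^{1+\epsilon/4}$ and $\theta^{-8}=m^{2+\epsilon/2}$. For the second, take Example~\ref{ex:two} with $\theta=m^{-1/4+\epsilon/2}$. Then $\theta^{-4}=m^{1-2\epsilon}$ and $\theta^{-1}=m^{1/4-\epsilon/2}$.

For the last claim, take $J=1$ and the fixed model $G=(1-w)\delta_0+w\delta_b$, with $w\in(\rho,1)$ and $b\ge1$. By \eqref{eq:resup}, both $\Lambda_\tau(G)$ and $\Lambda_\tau(\bar G)$ tend to $1-w$ as $\tau\to0$. So $\aZ$ and $\aP$ equal the oracle levels, namely $(1-w)\Phi(-c)/\rho$ and $2(1-w)\Phi(-c')/\rho$, where
\begin{align*}
(1-w)\Phi(-c)+w\Phi(b-c)&=\rho,\\
2(1-w)\Phi(-c')+w\Phi(b-c')+w\Phi(-b-c')&=\rho.
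\end{align*}
Both cutoffs are at least $b-\Phi^{-1}(\rho/w)$. Substituting this bound back, both equal $b-\Phi^{-1}(\rho/w)+O(e^{-b^2/4})$ as $b\to\infty$. Hence $\Phi(-c')/\Phi(-c)\to1$, and $\aP/\aZ\to2$.\qed

\end{document}
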